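\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\E}{{\rm E}}
\newcommand{\Prob}{{\rm P}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\mb}{\mathbf}

\begin{document}
\title[CONVERGENCE RATES OF QUATERNION MATRICES]{A SHORT PROOF OF
SPECTRAL CONVERGENCE RATES FOR RANDOM QUATERNION SELF-DUAL HERMITIAN
MATRICES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $n\times n$ quaternion self-dual Hermitian matrices with
independent entries on and above the diagonal. The off-diagonal entries have
mean zero, variance one and uniformly bounded 4th moments, and the diagonal
entries have uniformly bounded 2nd moments. We give a short proof that, after
scaling by $n^{-1/2}$, the Kolmogorov distance to the semicircular law is
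$O(n^{-1/2})$ for the expected spectral distribution and
$O_{a.s.}(\sqrt{\log n/n})$ for the spectral distribution itself. This
contains the theorem of Yin and Bai, who obtained $O(n^{-1/2})$,
$O_p(n^{-2/5})$ and $O_{a.s.}(n^{-2/5+\eta})$ under 6th moments. The main
steps are one deterministic inequality and one second moment computation.
\end{abstract}

\maketitle

\section{Introduction and Main results}

A basic question about large random matrices is how fast their spectral
distributions approach a limit. It can be asked in each of the three
symmetry classes used to model Hamiltonians in physics: real symmetric,
complex Hermitian and quaternion self-dual Hermitian. This note deals with
the third class, which we first describe.

We identify a quaternion with a complex matrix
$$
q=\begin{pmatrix}\alpha&\beta\\-\bar\beta&\bar\alpha\end{pmatrix},
\qquad \|q\|^2=|\alpha|^2+|\beta|^2 .
$$
These matrices form a real algebra, and $qq^*=q^*q=\|q\|^2\mb I_2$, where
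$\mb I_m$ is the identity of order $m$. A quaternion with $q=q^*$ is a real
multiple of $\mb I_2$. An $n\times n$ array $(q_{jk})$ of quaternions is
self-dual Hermitian if $q_{kj}=q_{jk}^*$. We always regard it as a complex
Hermitian matrix of order $2n$. Its empirical spectral distribution (ESD)
assigns to $x\in\mathbb R$ the proportion of its $2n$ eigenvalues that lie
in $(-\infty,x]$. We write $F$ for the distribution function of the
semicircular law, with density $(2\pi)^{-1}\sqrt{4-x^2}$ on $[-2,2]$, and
$\|G\|_d=\sup_x|G(x)|$.

The convergence to $F$ goes back to Wigner \cite{W}. For Wigner matrices
with scalar entries, Bai \cite{B} obtained the rate $O(n^{-1/4})$ for the
expected ESD. Bai, Miao and Tsay \cite{BMT} reached $O(n^{-1/2})$, together
with $O_p(n^{-2/5})$ for the ESD itself, under 8th moments, and
\cite[Chapter 8]{BS} needs only 6th moments. G\"otze and Tikhomirov
\cite{GT03} proved $O(n^{-1/2})$ for the expected ESD under 4th moments.
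Building on these results, Bai, Hu, Pan and Zhou \cite{BHPZ} proved
$O_p(n^{-1/2})$ under 6th moments. For real symmetric matrices, longer
arguments with high moments of the resolvent and an induction on scales give
sharper rates: $O(n^{-1})$ for the expected ESD under 8th moments
\cite{GT16}, and $O_p(n^{-1}\log^{12}n)$ under 4th moments \cite{GNT}. We do
not pursue those rates.

For quaternion matrices, Yin, Bai and Hu established the semicircular law
\cite{YBH1} and the limits of the extreme eigenvalues \cite{YBH2}. Yin and
Bai \cite[Theorem 1.1]{YB} then obtained the three rates in \eqref{rates}
below, assuming bounded 6th moments off the diagonal and bounded 3rd moments
on it. Our purpose is to give a simpler proof of their theorem. It comes out
in the following stronger form.

\begin{thm}\label{th1}
For $n\ge2$, let $\mb S_n=n^{-1/2}(y_{jk})_{n\times n}$ be a quaternion
self-dual Hermitian matrix with ESD $F_n$. Assume that the $y_{jk}$,
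$j\le k$, which may depend on $n$, are independent and that, for a constant
$M\ge1$,
\begin{itemize}
\item[(i)] $\E y_{jk}=0$ and $\E\|y_{jk}\|^2=1$ for $j<k$;
\item[(ii)] $\E\|y_{jk}\|^4\le M$ for $j<k$, and $\E\|y_{jj}\|^2\le M$ for
all $j$.
\end{itemize}
Then there is a constant $C$, depending only on $M$, such that
\begin{gather}
\|\E F_n-F\|_d\le\sup_x\E|F_n(x)-F(x)|\le Cn^{-1/2},\label{mean}\\
\Prob\big(\|F_n-F\|_d>Cn^{-1/2}+r\big)\le2ne^{-2nr^2}\qquad(r>0).
\label{tail}
\end{gather}
Consequently $\|F_n-F\|_d=O_{a.s.}(\sqrt{\log n/n})$, and for every $\eta>0$
\begin{equation}\label{rates}
\begin{cases}
\|\E F_n-F\|_d=O(n^{-1/2}),\\
\|F_n-F\|_d=O_p(n^{-2/5}),\\
\|F_n-F\|_d=O_{a.s.}(n^{-2/5+\eta}).
\end{cases}
\end{equation}
\end{thm}

\begin{remark}
The hypotheses of \cite[Theorem 1.1]{YB} imply (i) and (ii), since
$\E\|y_{jk}\|^4\le(\E\|y_{jk}\|^6)^{2/3}$. As in that paper, the entries need
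not be identically distributed, and the four real components of an entry
need not be independent.
\end{remark}

We deduce Theorem \ref{th1} from an estimate of Stieltjes transforms. For a
distribution function $G$ and $z=u+iv$ with $v>0$, put
$s_G(z)=\int(\lambda-z)^{-1}\,dG(\lambda)$. Write $s_n=s_{F_n}$ and $s=s_F$.

\begin{thm}\label{th2}
Under the assumptions of Theorem \ref{th1}, for $|u|\le2$ and
$v\ge n^{-1/2}$,
$$
\E|s_n(z)-s(z)|\le C\min(1,v^{-1})
\Big(\frac1{nv^2}+\frac1{n^{1/2}v^{3/4}}\Big),
$$
where $C$ depends only on $M$.
\end{thm}

At $v=n^{-1/2}$ this bound does not even tend to zero. Its integral over
$v\ge n^{-1/2}$, however, is $O(n^{-1/2})$, and that is what we need. A bound
this crude can be proved at each point $z$ separately. The key is Lemma
\ref{key}, which holds for every realization of the matrix and bounds
$|s_n-s|$ by a weighted mean square of the errors in the Schur complement
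formula. It requires no prior control of $(z+s_n)^{-1}$, and only the trivial
bounds on the resolvent. We can therefore dispense with the following steps
of \cite{YB}: the truncation and rescaling of the entries, the higher moments
of quadratic forms, the martingale estimates of $s_n-\E s_n$, the continuity
argument in $v$, and the appeal to extreme eigenvalues.

We have not seen Lemma \ref{key} elsewhere, but the other ingredients are
known. The closest work is that of G\"otze and Tikhomirov \cite{GT03,GT16}.
From it we take the integration along vertical lines, the identity
\eqref{first}, and the replacement of a random denominator by its analogue
for a minor. Deterministic bounds for $|s_n-s|$ in terms of the right side of
\eqref{first} appear in \cite[Proposition 2.2]{CMS}. The inversion formula
that we use is Pleijel's \cite{P}, which Erd\H os and Schr\"oder \cite{ES}
applied to Wigner matrices. The passage from \eqref{mean} to \eqref{tail} is
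the concentration argument of Guntuboyina and Leeb \cite{GL}; see also
\cite{BC}. We quote only Schur's formula, Cauchy's interlacing theorem, the
quadratic equation for $s$ and McDiarmid's inequality. Everything else is
proved below.

\section{Main Tools and some lemmas}

Deleting the $k$-th quaternion row and column of $\mb S_n$ leaves a matrix
$\mb S_n(k)$ of order $2n-2$. Let $\mb Q_k$ be the $(2n-2)\times2$ column of
blocks $y_{jk}$, $j\ne k$, and set
$$
\mb D=(\mb S_n-z\mb I_{2n})^{-1},\qquad
\mb D_k=(\mb S_n(k)-z\mb I_{2n-2})^{-1}.
$$
Thus $s_n=(2n)^{-1}\tr\mb D$, and
\begin{equation}\label{ward}
\mb D-\mb D^*=2iv\,\mb D\mb D^*,\qquad
\mb D_k-\mb D_k^*=2iv\,\mb D_k\mb D_k^*.
\end{equation}
We usually omit the argument $z=u+iv$, and we write
$\|\mb A\|_2^2=\tr\mb A\mb A^*$. The letter $C$ denotes constants that depend
only on $M$.

\subsection{Auxiliary lemmas, Part I: known tools}

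\begin{lemma}[Pleijel \cite{P}]\label{pleijel}
For distribution functions $G$ and $H$, any $x\in\mathbb R$ and any $h>0$,
\begin{align*}
|G(x)-H(x)|\le{}&\frac1\pi\int_h^\infty|s_G(x+iv)-s_H(x+iv)|\,dv\\
&+2h|s_G(x+ih)|+2h|s_H(x+ih)|.
\end{align*}
\end{lemma}

\begin{proof}
Let $I(\cdot)$ denote an indicator. The function
$$
\phi(\tau)=\frac2\pi\int_\tau^\infty\frac{d\theta}{(1+\theta^2)^2}
=\frac12-\frac1\pi\Big(\arctan\tau+\frac{\tau}{1+\tau^2}\Big)
$$
satisfies $|I(\tau\le0)-\phi(\tau)|=\phi(|\tau|)\le(1+\tau^2)^{-1}$. Put
$\tau=(\lambda-x)/h$ and integrate against $dG(\lambda)$. Since
$h\,s_G(x+ih)=\int(\tau+i)(1+\tau^2)^{-1}dG$, we get
$$
\Big|G(x)-\frac12+\frac1\pi\int\arctan\tau\,dG\Big|\le2h|s_G(x+ih)|.
$$
Moreover, by Fubini's theorem and bounded convergence, as $V\to\infty$,
$$
\int_h^V\Re s_G(x+iv)\,dv
=\int\Big(\arctan\tau-\arctan\frac{h\tau}V\Big)dG\to\int\arctan\tau\,dG.
$$
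Do the same for $H$ and subtract.
\end{proof}

\begin{lemma}\label{semi}
We have $|s|\le\min(1,v^{-1})$. If $|u|\le2$, then $v+\Im s\ge\sqrt v/2$.
\end{lemma}

\begin{proof}
Recall that $\Im s>0$ and $s^2+zs+1=0$. Taking imaginary parts in $z+s=-1/s$
gives $v+\Im s=\Im s/|s|^2$, which implies the first claim. Next, $w=z+2s$
satisfies $w^2=z^2-4$, so $\Re(w^2)\le0$ when $|u|\le2$. Hence
$$
2(v+2\Im s)^2=|w^2|-\Re(w^2)\ge|z-2||z+2|\ge2v,
$$
because both factors are at least $v$ and one of them is at least $2$.
\end{proof}

The first assertion of the next lemma is due to Yin, Bai and Hu \cite{YBH1}.

\begin{lemma}\label{block}
The $k$-th diagonal $2\times2$ block of $\mb D$ is $g_k\mb I_2$ for a complex
number $g_k\ne0$. Moreover $v|g_k|^2\le\Im g_k$, and
\begin{equation}\label{schur}
\frac1{g_k}=\frac{\tr y_{kk}}{2\sqrt n}-z
-\frac{\tr\mb Q_k^*\mb D_k\mb Q_k}{2n}.
\end{equation}
\end{lemma}

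\begin{proof}
Every power of $\mb S_n$ is Hermitian and has quaternion blocks, so its
diagonal blocks are multiples of $\mb I_2$. The same is then true of $\mb D$,
which is a complex polynomial in $\mb S_n$. By \eqref{ward},
$\Im g_k=v(\mb D\mb D^*)_{2k,2k}$, which is positive and at least $v|g_k|^2$.
Finally, Schur's formula says that
$g_k^{-1}\mb I_2=n^{-1/2}y_{kk}-z\mb I_2-n^{-1}\mb Q_k^*\mb D_k\mb Q_k$.
Take half the trace.
\end{proof}

\begin{lemma}\label{inter}
Let $N(x)$ and $N_k(x)$ count the eigenvalues of $\mb S_n$ and $\mb S_n(k)$
in $(-\infty,x]$. Then $0\le N(x)-N_k(x)\le2$ and
$|\tr\mb D-\tr\mb D_k|\le2\pi/v$.
\end{lemma}

\begin{proof}
The first claim is Cauchy's interlacing theorem. The second follows from
$\tr\mb D-\tr\mb D_k=\int(N(x)-N_k(x))(x-z)^{-2}dx$ and
$\int|x-z|^{-2}dx=\pi/v$.
\end{proof}

\begin{lemma}\label{quad}
Let $\mb Q$ be a column of independent quaternions $q_1,\dots,q_m$ with
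$\E q_j=0$, $\E\|q_j\|^2=1$ and $\E\|q_j\|^4\le M$. For every non-random
complex matrix $\mb A$ of order $2m$,
$$
\E|\tr\mb Q^*\mb A\mb Q-\tr\mb A|^2\le4M\|\mb A\|_2^2.
$$
\end{lemma}

\begin{proof}
In terms of the $2\times2$ blocks $A_{jl}$ of $\mb A$, the difference
$\tr\mb Q^*\mb A\mb Q-\tr\mb A$ equals
$$
\sum_j(\|q_j\|^2-1)\tr A_{jj}
+\sum_{j<l}\tr\big(A_{jl}q_lq_j^*+A_{lj}q_jq_l^*\big).
$$
Any two of these summands are orthogonal in $L^2$: some $q_j$ occurs in only
one of them, and integrating over it gives zero. Since
$\|q_lq_j^*\|_2^2=2\|q_j\|^2\|q_l\|^2$, the Cauchy--Schwarz inequality bounds
their second moments by $2M\|A_{jj}\|_2^2$ and
$4(\|A_{jl}\|_2^2+\|A_{lj}\|_2^2)$, respectively. Add these bounds.
\end{proof}

\begin{lemma}[McDiarmid \cite{M}]\label{mcd}
Let $Z$ be a real measurable function of $n$ independent random vectors. If
changing any one of them changes $Z$ by at most $1/n$, then
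$\Prob(|Z-\E Z|>r)\le2e^{-2nr^2}$ for all $r>0$.
\end{lemma}

\subsection{Auxiliary lemmas, Part II: the two main estimates}

Note that $s_n=n^{-1}\sum_kg_k$. Define
$$
\epsilon_k=z+s_n+\frac1{g_k},\qquad b=v+\Im s_n,\qquad
T=\frac1{nvb}\sum_{k=1}^n|\epsilon_k|^2.
$$

\begin{lemma}\label{key}
If $|u|\le2$ and $v>0$, then for every realization of $\mb S_n$,
$$
|s_n-s|\le2|s|\big(T+v^{1/4}\sqrt T\,\big).
$$
\end{lemma}

\begin{proof}
Put $\Lambda=s_n-s$ and $t=z+s_n$. Since $s(\Lambda-t)=-s(z+s)=1$,
\begin{equation}\label{split}
\Lambda=s(\Lambda^2-t\Lambda).
\end{equation}
We bound $\Lambda^2$ and $t\Lambda$ separately. The equation for $s$ gives
$(t+s)\Lambda=1+ts_n$, and by definition $\epsilon_kg_k=1+tg_k$. Averaging
over $k$, we obtain
\begin{equation}\label{first}
(t+s)\Lambda=\frac1n\sum_{k=1}^n\epsilon_kg_k.
\end{equation}
Multiplying by $t$ and using $tg_k=\epsilon_kg_k-1$, we also obtain
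\begin{equation}\label{second}
(t+s)\,t\Lambda=\frac1n\sum_{k=1}^n(\epsilon_k^2g_k-\epsilon_k).
\end{equation}
By Lemmas \ref{block} and \ref{semi},
$$
|g_k|\le\frac1v,\qquad\frac1n\sum_{k=1}^n|g_k|^2\le\frac bv,\qquad
|t+s|\ge b+\Im s\ge\max\Big(b,\frac{\sqrt v}2\Big).
$$
As $n^{-1}\sum_k|\epsilon_k|^2=vbT$, the Cauchy--Schwarz inequality turns
\eqref{first} and \eqref{second} into
\begin{gather*}
|\Lambda|^2\le\frac{vbT\cdot b/v}{b^2}=T,\\
|t\Lambda|\le\frac{bT+\sqrt{vbT}}{|t+s|}
\le T+\Big(\frac{vbT}{b\sqrt v/2}\Big)^{1/2}=T+v^{1/4}\sqrt{2T}.
\end{gather*}
Insert these two bounds in \eqref{split}.
\end{proof}

The random factor $1/b$ in $T$ now cancels the imaginary part that appears in
the variance of the quadratic form. This is why we need no upper bound on
$\Im s_n$.

\begin{lemma}\label{moment}
Under the assumptions of Theorem \ref{th1}, $\E T\le C/(nv^2)$ whenever
$v\ge n^{-1/2}$.
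\end{lemma}

\begin{proof}
Let $b_k=v+(2n)^{-1}\Im\tr\mb D_k$, which is a function of $\mb S_n(k)$. Since
$(nv)^{-1}\le v\le b$, Lemma \ref{inter} and \eqref{ward} give
$$
v\le b_k\le b+\frac\pi{nv}\le5b,\qquad
\|\mb D_k\|_2^2=\frac{\Im\tr\mb D_k}v\le\frac{2nb_k}v.
$$
By \eqref{schur},
$$
\epsilon_k=\frac{\tr y_{kk}}{2\sqrt n}
-\frac{\tr\mb Q_k^*\mb D_k\mb Q_k-\tr\mb D_k}{2n}
+\frac{\tr\mb D-\tr\mb D_k}{2n}.
$$
The pair $(y_{kk},\mb Q_k)$ is independent of $\mb S_n(k)$. Applying (ii),
Lemma \ref{quad} and Lemma \ref{inter} to the three terms in turn, we find
$$
\E\big(|\epsilon_k|^2\,\big|\,\mb S_n(k)\big)
\le3\Big(\frac Mn+\frac{2Mb_k}{nv}+\frac{\pi^2}{n^2v^2}\Big)
\le\frac{Cb_k}{nv},
$$
because $(nv)^{-2}\le n^{-1}\le b_k/(nv)$. Therefore
$$
\E\frac{|\epsilon_k|^2}b\le5\,\E\frac{|\epsilon_k|^2}{b_k}\le\frac C{nv}.
$$
Average over $k$ and divide by $v$.
\end{proof}

\section{Proof of Theorem \ref{th1}}

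\begin{proof}[Proof of Theorem \ref{th2}]
Take expectations in Lemma \ref{key}. Then use $\E\sqrt T\le\sqrt{\E T}$,
Lemma \ref{moment} and $|s|\le\min(1,v^{-1})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Let $h=n^{-1/2}$ and suppose first that $|x|\le2$. Theorem \ref{th2} and
$|s|\le1$ show that $\E|s_n(x+ih)|\le C$. Hence Lemma \ref{pleijel} and
Theorem \ref{th2} give
\begin{align*}
\E|F_n(x)-F(x)|
&\le C\int_h^\infty\frac{dv}{nv^2}
+\frac C{\sqrt n}\int_0^\infty\frac{\min(1,v^{-1})}{v^{3/4}}\,dv+Ch\\
&\le Cn^{-1/2}.
\end{align*}
For $x<-2$ we have $|F_n(x)-F(x)|\le|F_n(-2)-F(-2)|$, because $F_n$ is
monotone and $F(-2)=0$. The case $x>2$ reduces to $x=2$ in the same way. This
proves \eqref{mean}.

Next, $F_n(x)=N(x)/(2n)$ is a function of the independent vectors
$(y_{1k},\dots,y_{kk})$, $1\le k\le n$. Changing the $k$-th of them does not
affect $\mb S_n(k)$, so by Lemma \ref{inter} it changes $F_n(x)$ by at most
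$1/n$. By Lemma \ref{mcd},
\begin{equation}\label{conc}
\Prob\big(|F_n(x)-\E F_n(x)|>r\big)\le2e^{-2nr^2}.
\end{equation}
Choose $\gamma_1,\dots,\gamma_{n-1}$ with $F(\gamma_j)=j/n$. By monotonicity
and \eqref{mean},
\begin{align*}
\|F_n-F\|_d&\le n^{-1}+\max_j|F_n(\gamma_j)-F(\gamma_j)|\\
&\le Cn^{-1/2}+\max_j|F_n(\gamma_j)-\E F_n(\gamma_j)|.
\end{align*}
Now \eqref{tail} follows from \eqref{conc} and a union bound.

Finally, take $r=\sqrt{2\log n/n}$. The right side of \eqref{tail} is then
$2n^{-3}$, so $\|F_n-F\|_d=O(\sqrt{\log n/n})$ in probability and, by the
Borel--Cantelli lemma, almost surely. Since $\sqrt{\log n/n}=o(n^{-2/5})$,
this and \eqref{mean} give all three rates in \eqref{rates}.
\end{proof}

\end{document}
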